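# An Elementary Proof of Learning Under Social Influence

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the main theorem of Tahbaz-Salehi, Sandroni, and Jadbabaie on agents who average their own Bayesian posteriors with their neighbors' beliefs. In their model, states and signals are finite in number, likelihoods are positive, and observations are independent and identically distributed over time. The theorem says that all one-step forecasts become correct almost surely if the network is strongly connected, every agent puts positive weight on her own posterior, and some agent has a positive prior on the true state. Our proof applies convexity once, to the inverse square root of the belief in the true state, and then sums a telescoping series. It uses no martingale convergence, no Perron–Frobenius theory, and no entropy inequality. Under the same assumptions, we also deduce that the beliefs in the true state converge almost surely to a common limit.**

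## I. Introduction

An individual who listens to her peers may gain from what they have seen, but she also inherits their mistakes. Tahbaz-Salehi, Sandroni, and Jadbabaie [1] study this trade-off by adding a stream of private signals to the averaging model of DeGroot [2]. They assume finitely many states and signals, positive likelihoods, and independence over time. Their main theorem states that each agent's forecast of her next signal becomes correct almost surely, provided that the network is strongly connected, nobody ignores her own signals, and somebody initially regards the true state as possible.

In this paper, we prove that theorem, with the same hypotheses and conclusion, by a more elementary argument. We assign to each agent a *loss*, the expected inverse square root of her belief in the true state. A Bayesian update lowers this loss by at least her expected squared forecast error, measured in Hellinger distance. Averaging beliefs does no worse than averaging losses. In a society of $n$ agents, a fixed share of each improvement therefore reaches everyone within $n$ further periods, and the *largest* loss falls. Since losses are positive, the forecast errors have a finite sum.

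Earlier proofs combine the agents into one weighted average. In [1], the weights are given by a Perron eigenvector of the influence matrix. The martingale convergence theorem is then applied twice, to the average belief in the true state and to its logarithmic counterpart. Molavi and Jadbabaie [3] and Jadbabaie *et al.* [4] build on the theorem to show that an identifiable state is learned. Parasnis, Franceschetti, and Touri [5] treat time-varying networks, with an absolute probability sequence in place of the eigenvector.

The simplest earlier argument that we know, and the closest to ours, is the risk argument of Zhao and Sayed [6]; see also Salami, Ying, and Sayed [7, Appendix D]. It was developed for agents who average their neighbors' posteriors, but it carries over to the model of [1]. It tracks an expected logarithmic loss, and so avoids martingales. It still needs the Perron–Frobenius theorem to supply the weights, and a property of the Kullback–Leibler divergence, such as Pinsker's inequality, to control the forecasts. We keep the idea of an expected convex loss and remove both of these inputs. The only fact about the network that we use is that a power of the influence matrix is positive. The earlier proofs of the theorem already use this fact to make their logarithms finite.

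The devices that we combine are classical. Square roots of likelihood ratios go back to Kakutani [8]. For a single Bayesian forecaster, identity (6) below is used by Walker [9] and by Hutter and Muchnik [10]. Proving convergence of forecasts by bounding their total expected error is an idea of Solomonoff [11]. Tracking the largest coordinate under a positive stochastic matrix is standard for Markov chains [12]. Our contribution is to observe that together they settle the network problem directly. No result from these works is assumed in the proofs.

Section II sets out the model, and Section III defines learning and the forecast error. Section IV proves the main theorem and compares the proof with earlier ones. Section V derives asymptotic agreement as a consequence, and Section VI closes the paper.

## II. The Model

### A. States and Signals

The model is that of [1]. There are $n$ agents and a finite set $\Theta$ of states, of which $\theta^*$ is the true one. In each period $t\ge1$, agent $i$ privately observes a signal $s^i_t$ from a finite set $S_i$. Given the state $\theta$, the profiles $s_t=(s^1_t,\dots,s^n_t)$ are independent over time, with a common, strictly positive distribution $\ell(\cdot|\theta)$. Signals within a period may be correlated.

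We denote the $i$th marginal by $\ell_i(\cdot|\theta)$ and abbreviate $\ell_i^*=\ell_i(\cdot|\theta^*)$. Probability and expectation under $\theta^*$ are written $\mathbb P^*$ and $\mathbb E^*$, and $\mathcal F_t$ is the $\sigma$-field generated by $s_1,\dots,s_t$.

### B. The Influence Network

Influence is described by a stochastic matrix $A=[a_{ij}]$, that is, one with non-negative entries and unit row sums. An agent $j\ne i$ is a *neighbor* of $i$ if $a_{ij}>0$, in which case the network has an edge from $j$ to $i$. The entry $a_{ii}$ is the *self-confidence* of agent $i$. The network is *strongly connected* if every agent can be reached from every other along directed edges. Inequalities between vectors or matrices are meant entry by entry.

### C. Belief Updates

Agent $i$ holds a belief $\mu_{i,t}$, which is a probability distribution on $\Theta$, starting from a given prior $\mu_{i,0}$. Her *forecast* of her next signal is

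$$m_{i,t}(s)=\sum_{\theta\in\Theta}\mu_{i,t}(\theta)\,\ell_i(s|\theta)>0,\qquad s\in S_i. \tag{1}$$

She revises her belief by the rule

$$\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta). \tag{2}$$

Write $x_{i,t}=\mu_{i,t}(\theta^*)$ for her belief in the true state, and $x_t$ for the vector of these beliefs. At $\theta^*$, rule (2) reads

$$x_{t+1}=C_t\,x_t, \tag{3}$$

where $C_t$ is $A$ with each diagonal entry $a_{ii}$ multiplied by the positive number $\ell_i^*(s^i_{t+1})/m_{i,t}(s^i_{t+1})$.

## III. Learning and Forecast Errors

We adopt the notion of learning used in the main theorem of [1].

*Definition 1:* Agent $i$ has *eventually correct forecasts* along a sequence of signals if $m_{i,t}(s)\to\ell_i^*(s)$ for every $s\in S_i$.

We measure her forecast error by the squared Hellinger distance

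$$h_{i,t}=\frac12\sum_{s\in S_i}\Big(\sqrt{m_{i,t}(s)}-\sqrt{\ell_i^*(s)}\Big)^2=1-\sum_{s\in S_i}\sqrt{m_{i,t}(s)\,\ell_i^*(s)}, \tag{4}$$

where the second form comes from expanding the square. By the first form, her forecasts are eventually correct exactly when $h_{i,t}\to0$.

## IV. Convergence of Forecasts in Strongly Connected Networks

Throughout, we work under the hypotheses of [1, Theorem 1]:

- **(H1)** The network is strongly connected.
- **(H2)** $a_{ii}>0$ for every $i$.
- **(H3)** $\mu_{i,0}(\theta^*)>0$ for at least one $i$.

Two lemmas precede the theorem. The first says that a positive prior spreads to everyone.

*Lemma 1:* Under (H1)–(H3), for every $t\ge n$, all entries of $A^t$ and of $x_t$ are positive.

*Proof:* By (H1), any agent is joined to any other by a directed path with fewer than $n$ edges. By (H2), the path can be padded with self-loops to length $t$. Thus $A^t$ is positive. Each $C_k$ has its positive entries in the same positions as $A$, so $C_{t-1}\cdots C_0$ is positive too. By (H3), so is $x_t=C_{t-1}\cdots C_0\,x_0$. ∎

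For $t\ge n$, define the vector of losses $u_t$ and the vector of weighted errors $e_t$ by

$$u_{i,t}=\mathbb E^*\big[x_{i,t}^{-1/2}\big],\qquad e_{i,t}=a_{ii}\,\mathbb E^*[h_{i,t}]\ge0 .$$

The losses are finite, because $x_{i,t}$ is positive and takes finitely many values. The second lemma describes how they change in one period.

*Lemma 2:* Under (H1)–(H3), for every $t\ge n$,

$$u_{t+1}\le Au_t-e_t. \tag{5}$$

*Proof:* Apply the convex function $z\mapsto z^{-1/2}$ to the convex combination (2) at $\theta^*$:

$$x_{i,t+1}^{-1/2}\le a_{ii}\,x_{i,t}^{-1/2}\sqrt{\frac{m_{i,t}(s^i_{t+1})}{\ell_i^*(s^i_{t+1})}}+\sum_{j\ne i}a_{ij}\,x_{j,t}^{-1/2}.$$

Given $\mathcal F_t$, the signal $s^i_{t+1}$ has distribution $\ell_i^*$. Hence, by (4),

$$\mathbb E^*\left[\sqrt{\frac{m_{i,t}(s^i_{t+1})}{\ell_i^*(s^i_{t+1})}}\;\middle|\;\mathcal F_t\right]=1-h_{i,t}. \tag{6}$$

It follows that

$$\mathbb E^*\big[x_{i,t+1}^{-1/2}\,\big|\,\mathcal F_t\big]\le\sum_{j=1}^n a_{ij}\,x_{j,t}^{-1/2}-a_{ii}\,x_{i,t}^{-1/2}\,h_{i,t}.$$

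Use $x_{i,t}^{-1/2}\ge1$ in the last term and take expectations. ∎

We can now state the main theorem of [1], together with the summability that our proof provides.

*Theorem 1:* In the model of Section II, assume (H1)–(H3). Then $\sum_t\mathbb E^*[h_{i,t}]<\infty$ for every $i$, and $\mathbb P^*$-almost surely all agents have eventually correct forecasts.

The role of each hypothesis is easy to trace. The positive prior makes the losses finite. Positive self-confidence makes an agent's error appear in (5). Together with strong connectivity, it also makes $A^n$ positive, so that her improvement reaches all the others.

*Proof of Theorem 1:* Let $\delta>0$ be the smallest entry of $A^n$, and let $M_t=\max_j u_{j,t}$ be the largest loss. Fix an agent $i$ and a time $t\ge n$. Apply (5) at times $t,\dots,t+n$, keeping only the first error term:

$$u_{t+n+1}\le A^n u_{t+1}\le A^{n+1}u_t-A^ne_t .$$

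Every entry of $A^{n+1}u_t$ is an average of entries of $u_t$, so it is at most $M_t$. Every entry of $A^ne_t$ is at least $\delta e_{i,t}$. Therefore

$$\delta\,e_{i,t}\le M_t-M_{t+n+1}.$$

The right side telescopes when summed over $t$. Since all $M_t$ are positive,

$$\delta\,a_{ii}\sum_{t\ge n}\mathbb E^*[h_{i,t}]\le M_n+\dots+M_{2n}<\infty .$$

The non-negative series $\sum_t h_{i,t}$ thus has finite expectation. It is therefore finite almost surely, and so $h_{i,t}\to0$ almost surely. ∎

*Remark 1 (Comparison with earlier proofs):* Adapted to rule (2), the risk argument of [6], [7] has five steps:

1. Prove Lemma 1.
2. Obtain a positive vector $v$ with $v'A=v'$.
3. Use convexity to show that $-\sum_iv_i\,\mathbb E^*[\log x_{i,t}]$ falls by at least a weighted sum of expected Kullback–Leibler divergences.
4. Sum over time.
5. Show that the divergence is non-negative and that its vanishing forces $m_{i,t}\to\ell_i^*$.

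Our proof has counterparts of steps 1, 3, and 4 only. Step 2 disappears because a maximum needs no weights. Step 5 disappears because the error (4) is already a sum of squares. The table lists what each proof uses.

| Ingredient | Proof in [1] | Risk argument | This proof |
|---|---|---|---|
| Spreading of a positive prior | yes | yes | yes |
| Functions of the belief tracked | two | one | one |
| Martingale convergence theorem | twice | no | no |
| Perron–Frobenius theorem | yes | yes | no |
| Gibbs's or Pinsker's inequality | yes | yes | no |

*Remark 2 (Changing networks):* Since no eigenvector is involved, the proof does not depend on $A$ being constant. Let the matrices $A_t$ be deterministic and stochastic. Suppose that their diagonal entries are bounded away from zero, and that for some fixed $L$ and $\delta>0$ all entries of every product $A_{t+L-1}\cdots A_t$ are at least $\delta$. Under (H3), the same proof applies with $L$ in place of $n$ and these products in place of $A^n$. Correct forecasting in this setting is obtained in [5] through absolute probability sequences.

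## V. Asymptotic Agreement

The summability in Theorem 1 also gives short proofs of two further known results. Part (a) below is due to Molavi and Jadbabaie [3] (see also [4]), and part (b) is Theorem 2 of [1]. Let $\bar\Theta$ be the set of states $\theta$ with $\ell_i(\cdot|\theta)=\ell_i^*$ for every $i$.

*Theorem 2:* In the model of Section II, assume (H1)–(H3). Then, $\mathbb P^*$-almost surely:

(a) $\mu_{i,t}(\theta)\to0$ for every $i$ and every $\theta\notin\bar\Theta$;

(b) the beliefs $\mu_{i,t}(\theta^*)$ converge to a limit common to all agents.

In particular, if $\bar\Theta=\{\theta^*\}$, that limit is one. The proof of (a) in [3] passes through forecasts of arbitrarily long signal sequences. We use only a second moment, which corresponds to sequences of length two. The final passage from an agent to her neighbors is as in [3].

*Proof:* (a) Fix $i$ and $s\in S_i$. For $r\in S_i$, let $f_t(r)$ be the value that $m_{i,t+1}(s)$ takes if $s^i_{t+1}=r$. By (1) and (2),

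$$f_t(r)=\frac{a_{ii}}{m_{i,t}(r)}\sum_\theta\mu_{i,t}(\theta)\,\ell_i(r|\theta)\,\ell_i(s|\theta)+c_t,$$

where $c_t=\sum_{j\ne i}a_{ij}\sum_\theta\mu_{j,t}(\theta)\ell_i(s|\theta)$ does not depend on $r$. Since $f_t(r)$ is $\mathcal F_t$-measurable,

$$\mathbb E^*[h_{i,t+1}]\ge\tfrac12\,\ell_i^*(r)\,\mathbb E^*\Big[\big(\sqrt{f_t(r)}-\sqrt{\ell_i^*(s)}\big)^2\Big].$$

The left side is summable by Theorem 1. Hence, almost surely, $f_t(r)\to\ell_i^*(s)$ for every $r$. Using $\sum_r m_{i,t}(r)f_t(r)=a_{ii}m_{i,t}(s)+c_t$, we obtain

$$\frac{a_{ii}}{m_{i,t}(s)}\sum_\theta\mu_{i,t}(\theta)\big(\ell_i(s|\theta)-m_{i,t}(s)\big)^2=f_t(s)-\sum_r m_{i,t}(r)f_t(r)\longrightarrow0 .$$

As $m_{i,t}(s)\to\ell_i^*(s)$, this forces $\mu_{i,t}(\theta)\to0$ whenever $\ell_i(s|\theta)\ne\ell_i^*(s)$. Every $\theta\notin\bar\Theta$ meets this condition for some $i$ and $s$. By (2), $\mu_{i,t+1}(\theta)\ge a_{ij}\mu_{j,t}(\theta)$ for $j\ne i$. Convergence to zero therefore passes from any agent to her neighbors, and by (H1) to everyone.

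(b) Fix a sequence of signals along which (a) holds and all forecasts are eventually correct. Then $C_t\to A$ and $w_{i,t}:=\mu_{i,t}(\bar\Theta)\to1$. Summing (2) over $\bar\Theta$ gives $w_{t+1}=C_tw_t$. For $t\ge n$ we have $w_{i,t}\ge x_{i,t}>0$, and by (3) the ratios $\rho_{i,t}=x_{i,t}/w_{i,t}$ satisfy

$$\rho_{t+1}=B_t\,\rho_t,\qquad (B_t)_{ij}=\frac{(C_t)_{ij}\,w_{j,t}}{w_{i,t+1}} .$$

Each $B_t$ is stochastic, so the intervals $I_t=[\min_i\rho_{i,t},\,\max_i\rho_{i,t}]$ are nested. Since $B_t\to A$, all entries of $B_{t+n-1}\cdots B_t$ are at least $\delta/2$ for large $t$, where $\delta$ is again the smallest entry of $A^n$. Each $\rho_{i,t+n}$ is then an average of points of $I_t$ with weight at least $\delta/2$ on the left endpoint. Hence the lengths satisfy $|I_{t+n}|\le(1-\delta/2)|I_t|$, and the intervals shrink to a point. Every $\rho_{i,t}$ converges to that point, and so does every $x_{i,t}=\rho_{i,t}w_{i,t}$. ∎

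## VI. Conclusions

We have proved the forecasting theorem of [1] under its original hypotheses from the single inequality $u_{t+1}\le Au_t-e_t$. Two choices account for the simplicity. Taking the inverse square root as the loss makes the gain from a Bayesian update an explicit sum of squares. Following the largest loss makes it unnecessary to assign weights to the agents. The same argument shows that the expected forecast errors are summable, and this yields asymptotic agreement without martingale theory.
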